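# Flat Histograms and Transition Matrix Monte Carlo When the Weights Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distribution of a statistic, tails included, is often estimated by running a reweighted Metropolis chain and recording its transition probabilities. Good weights depend on the answer, so they are tuned during the run, commonly by the Wang–Landau rule. We prove a finite-time error bound for this procedure on any finite state space, with a lazy proposal and a small constant step.

The bound holds for all weight functions at once. The error of the output, reweighted by a given function, is controlled by the relaxation time of the Metropolis chain for that function. No mixing rate is assumed for the chains met along the way. In particular, every probability is found to small relative error in a number of steps polynomial in three quantities: the relaxation time of the ideal flat chain, the number of values of the statistic, and the logarithm of the reciprocal of the smallest state probability.

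As one application, the permanent of a 0–1 matrix can be approximated without annealing. Finally, we determine, up to constants and for sufficiently small error, the minimax number of draws from an exchangeable pair needed to estimate the whole distribution.

## 1 Introduction

Let $X$ have distribution $\pi$ on a large finite set, and let $W=\omega(X)$ take $m$ values. We would like to know every probability $p(w)=\mathbf P(W=w)$ to a small relative error. Many counting problems have this form, as does the computation of a density of states in physics. Direct simulation fails because most of the $p(w)$ are usually exponentially small.

Stein, Diaconis, Holmes and Reinert [19], following Wang, Tay and Swendsen [21], approach the problem through an exchangeable pair and the identity

$$\frac{p(w')}{p(w)}=\frac{p(w'|w)}{p(w|w')}.\tag{1}$$

To reach the tails they sample with weights inversely proportional to conjectured values of $p(w)$. The ideal weights $1/p(w)$ make the distribution of $W$ flat [2], and often remove the bottlenecks of the chain as well. But these weights are the unknowns of the problem.

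The usual way out is the rule of Wang and Landau [20]: at each visit to a value $w$, lower its weight slightly. The difficulty for theory is that the chain may mix exponentially slowly until the weights are nearly right. It is not evident that rapid mixing at the ideal weights is of any help in finding them.

We show that it suffices. Let $\tau_*$ be the relaxation time of the ideal flat chain, and suppose $\min\pi\ge e^{-L}$. Start the lazy Wang–Landau chain anywhere, with equal weights and a suitable constant step. After $T$ steps, with probability at least $0.99$,

$$\max_w\left|\log\frac{\hat p(w)}{p(w)}\right|\le C\,m\,(L+\log T)\sqrt{\frac{\tau_*}{T}},$$

provided the right side is at most one. The step does not depend on $\tau_*$. Throughout, $c$ and $C$ denote positive absolute constants.

More is true. Even if the flat chain is exponentially slow, the same run is accurate under every reweighting of moderate range whose Metropolis chain is fast. The user need not know which reweightings these are.

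Section 2 describes the procedure and states the basic theorem, which also covers the estimated transition probabilities in (1). Section 3 applies it to the permanent, the Ising model and the hard-core model. Section 4 gives the proof. Section 5 finds the minimax cost of estimating $p$ from an exchangeable pair.

Convergence of Wang–Landau schemes with decreasing steps was proved in [1], [5] and [14], and [10] shows that a flat histogram is reached in finite time. These results do not give running times in terms of $\tau_*$. Exit times for a three-state example are found in [4]. For the related adaptive biasing force method, [12] gives a rate for the mean-field equation, assuming logarithmic Sobolev inequalities on the level sets of the statistic. Hesselbo and Stinchcombe [9] compare one ensemble with all others, but in terms of independent samples. The counting algorithms of [8] assume a sampler at every temperature in a range. Closest in purpose is Jerrum, Sinclair and Vigoda [11], who learn the ideal weights for matchings by annealing from an easy instance. We know of no earlier polynomial bound, for any method, that assumes rapid mixing of the ideal chain alone.

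## 2 Weighted chains and flat histograms

We first define the weighted chains. Then the procedure and the basic theorem are given, followed by the forms used in applications.

### 2.1 Definitions

Let $\pi$ be a positive probability on a finite set $\mathcal X$ with at least two points. Let $\omega$ map $\mathcal X$ into a set $\mathcal W$ of size $m$. Functions on $\mathcal W$ are also regarded as functions on $\mathcal X$ through $\omega$.

Fix a stochastic matrix $\alpha$ on $\mathcal X$ that is *lazy*, meaning $\alpha(x,x)\ge\frac12$. A *weight function* is a map $\eta:\mathcal W\to(0,\infty)$. Put

$$Z_\eta=\sum_x\pi(x)\eta(x),\qquad \pi_\eta=\pi\eta/Z_\eta .$$

Let $K_\eta$ be the Metropolis chain with proposal $\alpha$ and stationary distribution $\pi_\eta$. Thus, for $x\ne x'$,

$$\pi(x)\eta(x)K_\eta(x,x')=c_\eta(x,x'):=\min\{\pi(x)\eta(x)\alpha(x,x'),\ \pi(x')\eta(x')\alpha(x',x)\}.$$

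We assume that $K_\eta$ is irreducible, a property that does not depend on $\eta$. If $\alpha$ is the transition matrix of an exchangeable pair $(X,X')$ with $X\sim\pi$, a proposal is accepted with probability $\min(1,\eta(x')/\eta(x))$, and $\pi$ need not be known.

The *relaxation time* $\tau(\eta)$ is the reciprocal of the spectral gap of $K_\eta$. It is continuous in $\eta$, and at least one by laziness. It is the best constant in

$$\sum_x\pi\eta f^2-\frac1{Z_\eta}\Big(\sum_x\pi\eta f\Big)^2\le\tau(\eta)\,\mathcal E_\eta(f),\qquad 
\mathcal E_\eta(f)=\frac12\sum_{x,x'}c_\eta(x,x')\big(f(x)-f(x')\big)^2.\tag{2}$$

From the formula for $c_\eta$,

$$\mathcal E_\eta\le\max_w\frac{\eta(w)}{\eta'(w)}\ \mathcal E_{\eta'}.\tag{3}$$

Along with $W$ we record a variable $Y\in\{1,\dots,k\}$ whose conditional distribution $R(x,y)=\mathbf P(Y=y\mid X=x)$ can be computed. The choice $k=1$ records nothing. For transition matrix Monte Carlo, $Y$ labels the value of $W'=\omega(X')$ for some exchangeable pair, and $k$ bounds the number of values available to $W'$ given $W$. Under $\pi_\eta$, the distribution of $(W,Y)$ is

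$$q_\eta(w,y)=\sum_{x:\,\omega(x)=w}\pi_\eta(x)R(x,y).$$

Write $q_\eta(w)=\sum_yq_\eta(w,y)$ and $a(\eta)=\max_wq_\eta(w)$, so that $1/m\le a(\eta)\le1$.

Errors are measured by

$$h(q,q')=1-\Big(\sum\sqrt{qq'}\Big)^2.$$

We have $\sum(\sqrt q-\sqrt{q'})^2\le2h$, and the total variation distance is at most $\sqrt h$.

### 2.2 The basic theorem

The procedure keeps a table $G_t(w,y)>0$ with row sums $g_t(w)$. Fix a starting state $X_0=x_0$, a positive initial guess $g_0$ and a step $\gamma>0$. Choose the normalized rows $G_0(w,\cdot)/g_0(w)$ independently and uniformly from the probability simplex. For $t=1,2,\dots$:

1. Draw $X_t$ from $K_{1/g_{t-1}}(X_{t-1},\cdot)$, and put $W_t=\omega(X_t)$.
2. Add $(e^\gamma-1)\,g_{t-1}(W_t)\,R(X_t,\cdot)$ to row $W_t$ of the table.

Each step multiplies $g(W_t)$ by $e^\gamma$. Thus

$$g_t(w)=g_0(w)e^{\gamma n_t(w)},$$

where $n_t(w)$ counts visits to $w$ at times $1,\dots,t$. The process $(X_t,g_t)$ is the Wang–Landau algorithm with constant step, whatever $R$ may be.

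When $Y$ labels $W'$, the normalized rows are the transition estimates of [19, (10)], with early visits discounted. Collecting transition probabilities during a Wang–Landau run was proposed in [17].

For any weight function, possibly chosen after the run, estimate $q_\eta$ by

$$\hat q_\eta(w,y)=\frac{\eta(w)G_T(w,y)}{\sum_v\eta(v)g_T(v)}.$$

**Theorem 1** *Let $0<\delta<1$, and put $L_0=-\log\pi_{1/g_0}(x_0)$,*

$$\Lambda_T=L_0+(m+5)\log(T+1)+k\gamma T+2\log(1/\delta),\qquad\varepsilon_T(\eta)=12\,\gamma\,\tau(\eta)\,\Lambda_T .$$

*With probability at least $1-\delta$, for all $T\ge1$ and all weight functions $\eta$ with $\varepsilon_T(\eta)\le1$,*

$$h(\hat q_\eta,q_\eta)\le 2\,\frac{\sum_w\eta(w)g_0(w)}{\sum_w\eta(w)g_T(w)}+a(\eta)\,\varepsilon_T(\eta).\tag{4}$$

**Remark.** The first term of (4) is observed. It is at most $2\exp(-\gamma\min_wn_T(w))$, which gives a precise role to the practice of waiting until every value has been well visited. Since (4) holds for all $T$, any stopping rule may be used. Since $g_0$ is arbitrary, (4) applies to each stage of a schedule with piecewise constant steps. The second term corresponds to errors of order $\sqrt\gamma$, the order predicted by Zhou and Bhatt [22].

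### 2.3 Choice of the step

In this subsection, fix $T\ge3$ and $D\ge0$, and take

$$g_0\equiv1,\qquad D_T=D+\log T,\qquad\gamma=mD_T/T.$$

Then $L_0=-\log\pi(x_0)$ and

$$\varepsilon_T(\eta)\le\frac{C\,\tau(\eta)\,mD_T\,\{L_0+kmD_T+\log(1/\delta)\}}{T}.\tag{5}$$

The next three statements hold on the event of Theorem 1.

**Corollary 1** *If $\max\eta\le e^D\min\eta$, then $h(\hat q_\eta,q_\eta)\le2\varepsilon_T(\eta)$. If also $\varepsilon_T(\eta)\le1$, then $h(\hat q_\eta,q_\eta)\le2a(\eta)\varepsilon_T(\eta)$.*

**Proof.** Since $\sum_wn_T(w)=T$, Jensen's inequality gives $\sum_wg_T(w)\ge me^{\gamma T/m}$. The ratio in (4) is therefore at most

$$e^{D-\gamma T/m}=1/T\le\gamma/m\le a(\eta)\varepsilon_T(\eta)/12.$$

This proves the second statement. The first follows because $a(\eta)\le1$ and $h\le1$. ■

**Corollary 2** *(The whole distribution.) Suppose $\min_wp(w)\ge e^{-D}$ and $\varepsilon=\varepsilon_T(1/p)\le1/16$. Put $\hat p(w)=g_T(w)/\sum_vg_T(v)$ and $\hat p(y|w)=G_T(w,y)/g_T(w)$. Then*

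$$\max_w\left|\log\frac{\hat p(w)}{p(w)}\right|\le9\sqrt\varepsilon,\qquad
\sum_{w,y}\Big(\sqrt{\hat p(y|w)}-\sqrt{\mathbf P(Y=y\mid W=w)}\Big)^2\le16\varepsilon.$$

**Proof.** For $\eta=1/p$ we have $q_\eta(w)=1/m$, so Corollary 1 gives

$$\sum_{w,y}\Big(\sqrt{m\hat q_\eta(w)\,\hat p(y|w)}-\sqrt{\mathbf P(Y=y\mid W=w)}\Big)^2\le4\varepsilon.$$

Comparing the Euclidean lengths of the rows yields $\sum_w(\sqrt{m\hat q_\eta(w)}-1)^2\le4\varepsilon$. The second claim follows from these two bounds by the triangle inequality.

For the first, $\hat p(w)/p(w)$ is $m\hat q_\eta(w)$ divided by its average under $p$. Its logarithm is thus at most $2\log\frac{1+2\sqrt\varepsilon}{1-2\sqrt\varepsilon}\le9\sqrt\varepsilon$ in absolute value. ■

Taking $k=1$, $D=L$ and $\tau_*=\tau(1/p)$ gives the bound in the Introduction.

**Corollary 3** *(A range of temperatures.) Let $\mathcal W=\{0,\dots,n\}$, $\eta_z(w)=z^w$ and $Z(z)=\sum_wp(w)z^w$. Given $0<z_0\le z_1$, take $D=n\max(|\log z_0|,|\log z_1|)$. If $\varepsilon_T(\eta_z)\le\varepsilon$ for all $z\in[z_0,z_1]$, then for all such $z$,*

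$$\left|\log\frac{\sum_wg_T(w)z^w}{\sum_wg_T(w)z_0^w}-\log\frac{Z(z)}{Z(z_0)}\right|\le(1+3D)\sqrt{2\varepsilon}.$$

**Proof.** Pass from $z_0$ to $z$ in at most $1+3D$ steps $u\to u'$ with $1\le u'/u\le2^{1/n}$. The ratio $Z(u')/Z(u)$ and its estimate are the means of $(u'/u)^W\in[1,2]$ under $q_{\eta_u}$ and $\hat q_{\eta_u}$. By Corollary 1, their logarithms differ by at most $\sqrt{2\varepsilon}$. ■

**Remark.** The run also supplies samples. Fix $\eta$ as in Corollary 1. Select a time $1\le t\le T$ with probability

$$\eta(W_t)\{g_t(W_t)-g_{t-1}(W_t)\}\Big/\sum_w\eta(w)g_T(w),$$

and select time $0$ with the remaining probability, which is at most $1/T$. For any $E\subset\mathcal X$, apply Corollary 1 with $Y$ indicating membership of $E$. This choice of $Y$ does not affect the trajectory. It follows that the law of the selected state is within $\sqrt{2\varepsilon_T(\eta)}+\delta+1/T$ of $\pi_\eta$ in total variation, where $k=2$.

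## 3 Three examples

Each example combines Theorem 1 with a known bound on a relaxation time. Polynomial algorithms for these problems were already available. What is new is that the same self-tuning procedure solves all three. We write $r\in(0,1)$ for the desired relative error, and take $k=1$.

**Example 1** *(The permanent.)* Let $A$ be a positive $n\times n$ matrix. Let $\mathcal X$ consist of the perfect and near-perfect matchings of $K_{n,n}$, with $\pi$ proportional to the product of the entries used. Let $W$ be the pair $(u,v)$ of unmatched vertices, or $\emptyset$ for a perfect matching. Thus $m=n^2+1$.

Jerrum, Sinclair and Vigoda [11] use a lazy proposal that adds, removes or slides one edge. They prove that, with the weights $1/p$, the relaxation time is bounded by a polynomial in $n$, uniformly in $A$. Corollary 2 therefore estimates all the ratios

$$\frac{p(u,v)}{p(\emptyset)}=\frac{\operatorname{per}A^{(u,v)}}{\operatorname{per}A},$$

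where $A^{(u,v)}$ omits row $u$ and column $v$. The number of steps is polynomial in $n$, $1/r$, $\log(1/\delta)$ and $\log(\max A_{ij}/\min A_{ij})$. Multiplying such ratios along a nested sequence of submatrices gives $\operatorname{per}A$.

For a 0–1 matrix with nonzero permanent, first replace the zeros by $r/n!$. This changes the permanent by a factor of at most $1+r$. We obtain a fully polynomial randomized approximation scheme in which the annealing of [11] is not used.

**Example 2** *(The Ising model.)* Let $(V,E)$ be any finite graph with at least one edge, such as the cubic grid of [19]. Let $\mathcal X$ be the set of subsets $F\subset E$, with $\pi(F)\propto2^{\kappa(F)}$, where $\kappa(F)$ is the number of components of $(V,F)$. Let $W=|F|$, and let $\alpha$ be the lazy flip of a random edge.

Then $K_{\eta_z}$ is the single-bond random cluster chain. Guo and Jerrum [6] bound its relaxation time by a polynomial in $|V|$ and $|E|$, uniformly in $z$. The zero-field ferromagnetic partition function at inverse temperature $\beta$ is

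$$e^{-\beta|E|}\sum_Fz^{|F|}2^{\kappa(F)},\qquad z=e^{2\beta}-1.$$

For $z\le z_0=r/|E|$, the sum lies between $2^{|V|}$ and $e^r2^{|V|}$. By Corollary 3, one run approximates the partition function simultaneously at all $0\le\beta\le\beta_1$. Its length is polynomial in the size of the graph, $\beta_1$, $1/r$ and $\log(1/\delta)$.

**Example 3** *(The hard-core model.)* Let $\pi$ be uniform on the independent sets of a graph with $n$ vertices and maximum degree at most a fixed $\Delta\ge3$. Let $W\in\{0,\dots,n\}$ be the size of the set. Let $\alpha$ be the lazy flip of a random vertex, with illegal flips refused. Put $\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.

For fixed $z_1<\lambda_c$, the heat-bath chain has relaxation time $O(n)$, uniformly in fugacities $z\le z_1$ [3]. The off-diagonal entries of $K_{\eta_z}$ are at least half of those of that chain, so $\tau(\eta_z)=O(n)$ too. At fugacity at most $z_0=r/n$, the partition function lies in $[1,e^r]$. By Corollary 3, one run of polynomial length approximates it at every $z\le z_1$.

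Above $\lambda_c$, no polynomial approximation scheme exists unless NP = RP [18]. Thus the procedure succeeds up to the computational threshold. Nothing was assumed about the flat chain, and the run was not confined to small sets.

## 4 Nearly exchangeable pairs

This section proves Theorem 1. The idea is to condition on the current table and on nothing else from the past. Section 4.1 shows that, given the table, $(X_t,X_{t+1})$ is nearly exchangeable at most times, whether or not any chain mixes. Section 4.2 shows that near exchangeability under the current weights controls the error under all other weights. Section 4.3 combines the two.

For a probability $\nu$ on $\mathcal X$ and a positive function $g$ on $\mathcal W$, put

$$I_g(\nu)=\mathcal E_{1/g}\Big(\sqrt{\nu g/\pi}\Big)
=\frac12\sum_{x,x'}\Big(\sqrt{\nu(x)K_{1/g}(x,x')}-\sqrt{\nu(x')K_{1/g}(x',x)}\Big)^2.$$

This vanishes exactly when one step of $K_{1/g}$ from $\nu$ produces an exchangeable pair.

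### 4.1 An entropy bound

Bounding a sum of Dirichlet forms by a loss of entropy is a standard device [7]. It is applied to slowly mixing chains in [15], and a discrete-time inequality of this kind is in [16]. We apply it to the state and the table together. This is possible because the update of the table is one-to-one.

**Proposition 1** *Let $B$ be an event of positive probability, and let $\mathbf Q=\mathbf P(\cdot\mid B)$. Let $\nu_t$ be the conditional distribution of $X_t$ given $G_t$ under $\mathbf Q$. Then, for every $s\ge1$,*

$$\sum_{t=1}^s\mathbf E_{\mathbf Q}I_{g_t}(\nu_t)\le2\Big\{L_0+(m-1)\log(s+1)+k\gamma s+2\log\frac1{\mathbf P(B)}\Big\}.\tag{6}$$

**Proof of Proposition 1**

A table is determined by its visit counts and its normalized rows. Let $\lambda$ be counting measure on the counts, times the uniform probability on the product of the $m$ simplices.

Let $j_t(G,x,x')$ be the density of $(G_t,X_t,X_{t+1})$ under $\mathbf Q$, with respect to $\lambda$ and counting measure. Let $\mu_t(G,x)$ and $\mu'_t(G,x')$ be its marginals. These densities exist and are bounded, because along each of the finitely many paths the normalized rows are nonsingular affine images of the initial rows. All the entropies below are therefore finite.

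Given $X_{t+1}=x'$, the update raises one count by one, and applies the map

$$z\mapsto e^{-\gamma}z+(1-e^{-\gamma})R(x',\cdot)$$

to one normalized row. It is one-to-one and multiplies $\lambda$-measure by $e^{-(k-1)\gamma}$. Hence

$$\mu_{t+1}(G_{t+1},X_{t+1})=e^{(k-1)\gamma}\mu'_t(G_t,X_{t+1}).$$

Define

$$F_t=\mathbf E_{\mathbf Q}\log\frac{\mu_t(G_t,X_t)\,g_t(W_t)}{\pi(X_t)},\qquad
F'_t=\mathbf E_{\mathbf Q}\log\frac{\mu'_t(G_t,X_{t+1})\,g_t(W_{t+1})}{\pi(X_{t+1})}.$$

Since $g_{t+1}(W_{t+1})=e^\gamma g_t(W_{t+1})$, we have

$$F_{t+1}=F'_t+k\gamma.\tag{7}$$

Write $K=K_{1/g}$, where $g$ gives the row sums of $G$. Let $d_t$ and $d'_t$ be the relative entropies of $j_t$ with respect to the probability densities

$$\mu_t(G,x)K(x,x')\qquad\text{and}\qquad\mu'_t(G,x')K(x',x),\tag{8}$$

respectively. Because $K$ is reversible for $\pi/g$,

$$d'_t-d_t=F_t-F'_t.\tag{9}$$

Let $d$ be the relative entropy of the law of $G_0$ under $\mathbf Q$ with respect to its law under $\mathbf P$. The relative entropy of $\mathbf Q$ with respect to $\mathbf P$ is $\log(1/\mathbf P(B))$. Expand it by the chain rule. By convexity, the term for step $t+1$ can only decrease when conditioning on the whole past is replaced by conditioning on $(G_t,X_t)$. Thus

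$$d+\sum_{t=0}^sd_t\le\log\frac1{\mathbf P(B)}.\tag{10}$$

At the start, $F_0=d+\log\{g_0(x_0)/\pi(x_0)\}$. At time $s$ there are at most $(s+1)^{m-1}$ possible count vectors, and $g_s\ge g_0$. Jensen's inequality gives

$$-F'_s\le\log\big\{(s+1)^{m-1}Z_{1/g_0}\big\}.$$

So $F_0-F'_s\le d+L_0+(m-1)\log(s+1)$. By (7), (9) and (10), the sum $\sum_{t=0}^s(d_t+d'_t)$ is at most the expression in braces in (6).

It remains to show that $\mathbf E_{\mathbf Q}I_{g_t}(\nu_t)\le2(d_t+d'_t)$. The squared $L^2$ distance between the square roots of two probability densities is at most their relative entropy. Apply this to $j_t$ and each density in (8), and use the triangle inequality. With $f=\sqrt{\mu_tg/\pi}$ and $f'=\sqrt{\mu'_tg/\pi}$, reversibility gives

$$2(d_t+d'_t)\ge\int\sum_{x'}\frac{\pi(x')}{g(x')}\sum_xK(x',x)\big(f(x)-f'(x')\big)^2\,d\lambda .$$

The inner sum is at least the variance of $f$ under $K(x',\cdot)$. Since $K(x',x')\ge\frac12$, that variance is at least

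$$\frac12\sum_xK(x',x)\big(f(x)-f(x')\big)^2.$$

The integral is therefore at least $\int\mathcal E_{1/g}(f)\,d\lambda=\mathbf E_{\mathbf Q}I_{g_t}(\nu_t)$. ■

### 4.2 Changing the weights

Fix $\eta$, and write $q=q_\eta$. For a positive table $G$ with row sums $g$, put

$$\Phi_\eta(G)=\sum_w\eta g,\qquad M_\eta(G)=\max_w\eta g,\qquad S=\sum_{w,y}\sqrt{q\eta G},\qquad U_\eta(G)=\Phi_\eta(G)-S^2.$$

Then $U_\eta/\Phi_\eta$ is the error $h$ of the estimate formed from $G$. The function $U_\eta$ is convex, since $S^2$ is a nonnegative combination of geometric means of pairs of entries.

We also have $U_\eta=\sum_{w,y}(\sqrt{\eta G}-S\sqrt q)^2$ and $S^2\le\Phi_\eta$. Summing the inequality $\eta G\le2(\sqrt{\eta G}-S\sqrt q)^2+2S^2q$ over one row gives

$$M_\eta\le2\{U_\eta+a(\eta)\Phi_\eta\}.\tag{11}$$

For $w=\omega(x)$, define

$$A_\eta(x,G)=g(w)\sum_yR(x,y)\frac{\partial U_\eta}{\partial G(w,y)}
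=\eta(w)g(w)\sum_yR(x,y)\left(1-S\sqrt{\frac{q(w,y)}{\eta(w)G(w,y)}}\right).$$

Note that $A_\eta\le M_\eta$. The increment of the table at time $t$ is $(1-e^{-\gamma})g_t(W_t)R(X_t,\cdot)$, in row $W_t$. By convexity, with the gradient taken at the *new* table,

$$U_\eta(G_t)-U_\eta(G_{t-1})\le(1-e^{-\gamma})\,A_\eta(X_t,G_t).\tag{12}$$

**Proposition 2** *For every positive table $G$, every probability $\nu$ on $\mathcal X$ and every weight function $\eta$,*

$$\sum_x\nu(x)A_\eta(x,G)\le\tau(\eta)\,M_\eta(G)\,I_g(\nu).$$

**Remark.** The quantity $I_g$ refers to the chain being run, while $\tau(\eta)$ refers to a chain that may never be run. Only the one-sided comparison (3) is needed to connect them. Hence there is no charge for values of $w$ at which $\eta g$ is exponentially smaller than its maximum.

**Proof of Proposition 2**

Put $f=\sqrt{\nu g/\pi}$ and

$$b(w,y)=\sum_{x:\,\omega(x)=w}\pi(x)\eta(x)f(x)^2R(x,y).$$

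By the Cauchy–Schwarz inequality,

$$\sum_x\nu(x)A_\eta(x,G)=\sum b-\Big(\sum\sqrt{q\eta G}\Big)\Big(\sum b\sqrt{\frac q{\eta G}}\Big)\le\sum b-\Big(\sum\sqrt{qb}\Big)^2 .$$

A second application, now within one cell $(w,y)$, gives

$$\sqrt{q(w,y)b(w,y)}\ge Z_\eta^{-1/2}\sum_{x:\,\omega(x)=w}\pi(x)\eta(x)f(x)R(x,y).$$

Sum over the cells and use (2) and (3):

$$\sum_x\nu(x)A_\eta(x,G)\le\sum_x\pi\eta f^2-\frac1{Z_\eta}\Big(\sum_x\pi\eta f\Big)^2\le\tau(\eta)\mathcal E_\eta(f)\le\tau(\eta)M_\eta(G)\,\mathcal E_{1/g}(f).\qquad■$$

### 4.3 Proof of Theorem 1

Fix $T$ and put $v=12\gamma\Lambda_T$. Let $\mathcal H$ be a nonempty finite set of weight functions with $v\tau(\eta)\le1$. If there are no such functions, there is nothing to prove for this $T$. Otherwise $\gamma\le1/12$.

Let $\Phi^0_\eta=\sum_w\eta g_0$, which is not random. Define

$$N_\eta(G)=\Phi^0_\eta+a(\eta)\Phi_\eta(G),\qquad
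\xi_\eta(G)=\frac{(U_\eta(G)-\Phi^0_\eta)_+}{N_\eta(G)},\qquad
V(G)=\max_{\eta\in\mathcal H}\frac{\xi_\eta(G)}{\tau(\eta)}.$$

Since $U_\eta\le\Phi_\eta$, we have $V(G_0)=0$. If $V(G_T)\le v$, then

$$U_\eta(G_T)\le\Phi^0_\eta+\varepsilon_T(\eta)N_\eta(G_T)\qquad(\eta\in\mathcal H),$$

and division by $\Phi_\eta(G_T)$ gives (4). We must therefore bound the probability that $V$ exceeds $v$.

Suppose $\xi_\eta(G_t)>0$. Since $N_\eta(G_t)$ increases with $t$, (12) gives

$$\xi_\eta(G_t)-\xi_\eta(G_{t-1})\le(1-e^{-\gamma})\frac{A_\eta(X_t,G_t)}{N_\eta(G_t)}.\tag{13}$$

In the same case, (11) reads

$$M_\eta(G_t)\le2\{1+\xi_\eta(G_t)\}N_\eta(G_t).\tag{14}$$

For $1\le s\le T$, let $B_s$ be the event that $s$ is the first time with $V(G_s)>v$. On $B_s$ we have $\xi_\eta(G_t)\le1$ for all $t<s$ and $\eta\in\mathcal H$. At time $s$, (13), (14) and $A_\eta\le M_\eta$ give

$$\xi_\eta(G_s)\le1+\tfrac16\{1+\xi_\eta(G_s)\}.$$

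Hence, on $B_s$, $\xi_\eta(G_t)\le2$ for all $t\le s$ and $\eta\in\mathcal H$.

Suppose $\mathbf P(B_s)>0$, and let $\mathbf Q=\mathbf P(\cdot\mid B_s)$. Let $\eta_t$ attain the maximum in $V(G_t)$, with ties broken in a fixed order. By (13),

$$V(G_t)-V(G_{t-1})\le(1-e^{-\gamma})\,\mathbf 1\{V(G_t)>0\}\,\frac{A_{\eta_t}(X_t,G_t)}{\tau(\eta_t)N_{\eta_t}(G_t)}.$$

Both $\eta_t$ and the indicator are functions of $G_t$. We may therefore condition on $G_t$ and apply Proposition 2 with $\nu=\nu_t$. By (14), for $t\le s$,

$$\mathbf E_{\mathbf Q}\{V(G_t)-V(G_{t-1})\}\le6\gamma\,\mathbf E_{\mathbf Q}I_{g_t}(\nu_t).$$

Sum over $t$ and use Proposition 1:

$$12\gamma\Lambda_T<\mathbf E_{\mathbf Q}V(G_s)\le12\gamma\Big\{L_0+(m-1)\log(T+1)+k\gamma T+2\log\frac1{\mathbf P(B_s)}\Big\}.$$

By the definition of $\Lambda_T$, this forces $\mathbf P(B_s)\le\delta(T+1)^{-3}$. Thus (4) fails at time $T$ for some $\eta\in\mathcal H$ with probability at most $\delta(T+1)^{-2}$.

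This bound does not depend on $\mathcal H$. Let $\mathcal H$ increase to a countable dense subset of $\{\eta:\varepsilon_T(\eta)\le1\}$. Both sides of (4) are continuous in $\eta$, so the same bound holds for the whole set. Summing over $T\ge1$ completes the proof. ■

## 5 The cost of the whole distribution

Once the weights are roughly right, they can be frozen. We show that the resulting procedure is minimax up to a constant when the desired error is small. We then return to the ratio estimator of [19].

Consider the class of problems in which:

- $\alpha$ is the lazy transition matrix of an exchangeable pair with $X\sim\pi$;
- $\omega$ maps onto $\{1,\dots,m\}$;
- $\min\pi\ge e^{-L}$ and $\tau(1/p)\le\tau$.

A *procedure* knows $m,\tau,L$ and is given a starting state, but is not given $\pi$. It may request a draw from $\alpha(x,\cdot)$ at any state $x$ it has seen. At every such state it is told $\omega(x)$ and the exact distribution of $W'$ given $X=x$. Let $N(r)$ be the least number of draws with which some procedure achieves

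$$\mathbf P\Big\{\max_w\big|\log\big(\hat p(w)/p(w)\big)\big|\le r\Big\}\ge\frac34$$

throughout the class.

**Theorem 2** *If $m\ge2$, $\tau\ge40$, $L\ge\log(m\tau)$ and $0<r\le1/12$, then*

$$c\,\frac{m\tau\log m}{r^2}\le N(r)\le C\left(\frac{m\tau\log m}{r^2}+m^2\tau L^2\right).$$

*In particular, $N(r)$ is of order $m\tau r^{-2}\log m$ when $r\le1/(L\sqrt m)$.*

**Remark.** The procedure giving the upper bound does not use the exact distribution of $W'$. Thus, for small $r$, that information improves the worst case by at most a constant factor. It may still help greatly in particular problems, as in the Poisson-binomial example of [19].

**Proof of Theorem 2**

*Proof of the upper bound.* Apply Corollary 2 with $k=1$, $D=L$, $\delta=1/12$ and $T=\lceil C_1m^2\tau L^2\rceil$. By (5),

$$\varepsilon_T(1/p)\le C(1+\log C_1)^2/C_1.$$

For a large absolute constant $C_1$, the estimate $\hat p$ is therefore within a factor two of $p$, with probability at least $11/12$.

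Suppose this happens, and freeze $\eta=1/\hat p$. Then $q_\eta(w)\ge1/(4m)$ and $\min\pi_\eta\ge e^{-L}/(4m)$. The left side of (2) equals $\min_u\sum_x\pi\eta(f-u)^2$, so (3) gives

$$\tau(\eta)\le\tau(\eta')\,\frac{\max(\eta/\eta')}{\min(\eta/\eta')}.\tag{15}$$

In particular, $\tau(\eta)\le4\tau$. After $C\tau L$ further steps, the chain is within $1/12$ of $\pi_\eta$ in total variation.

Now run $N$ more steps, and let $n(w)$ count the visits to $w$. For a stationary reversible chain, Lezaud's inequality [13, Theorem 1.1], applied to an indicator, gives

$$\mathbf P\big\{|n(w)/N-q_\eta(w)|>u\,q_\eta(w)\big\}\le C\exp\{-cNu^2q_\eta(w)/\tau(\eta)\},\qquad0<u\le1.$$

Take $u=r/3$, and let $N$ be a large multiple of $m\tau r^{-2}\log m$. These probabilities then sum to at most $1/12$. When none of the events occurs, the estimate proportional to $n(w)/\eta(w)$ has logarithmic error at most $\log\frac{1+u}{1-u}\le r$. The three failure probabilities sum to at most $1/4$.

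*Proof of the lower bound.* Give each value $w$ two states, a gate $o_w$ and an interior $i_w$. For $\theta\in\{0,1\}^{m-1}$, set $\theta_m=0$, $s=\tau/40$ and $s_w=s(1+12r\theta_w)$. Define

$$\alpha(o_w,i_w)=\frac14,\qquad\alpha(i_w,o_w)=\frac1{4s_w},\qquad\alpha(o_w,o_v)=\frac1{4m}\quad(v\ne w),$$

with the remaining mass on the diagonal. This chain is lazy and reversible. All gates have the same probability $\pi_0\ge1/(m\tau)$, and $\pi(i_w)=s_w\pi_0$. Start at $o_1$.

If $\bar f$ is the average of $f$ over the gates, then

$$\mathcal E_1(f)=\frac{\pi_0}4\sum_w\Big\{\big(f(i_w)-f(o_w)\big)^2+\big(f(o_w)-\bar f\big)^2\Big\}.$$

Since $1\le s_w\le2s$, it follows that $\sum_x\pi(x)(f(x)-\bar f)^2\le20s\,\mathcal E_1(f)$. Also $\max p\le2\min p$. By (15), $\tau(1/p)\le40s=\tau$, so each of these problems belongs to the class.

The value of $\log(p(w)/p(m))$ is zero when $\theta_w=0$. It is at least $\log(1+6r)>4r$ when $\theta_w=1$. A successful estimate therefore determines $\theta$. Let $S_\theta$ be the event that $\theta$ is reported, and let $\mathbf P_\theta$ be the law of the procedure's transcript. Then $\mathbf P_\theta(S_\theta)\ge3/4$.

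Let $\theta^w$ be $\theta$ with coordinate $w<m$ flipped, and let $N_w$ be the number of draws made at $i_w$. At every state, the distribution of $W'$ is free of $\theta$. Only draws at $i_w$ distinguish $\theta$ from $\theta^w$, and each has relative entropy at most $Cr^2/\tau$. The chain rule and data processing give

$$\frac{Cr^2}\tau\,\mathbf E_\theta N_w\ge\frac34\log\frac1{\mathbf P_{\theta^w}(S_\theta)}-\log2.$$

The events $S_\theta$ are disjoint, so the average of $\mathbf P_{\theta^w}(S_\theta)$ over $\theta$ and $w<m$ is at most $1/(4(m-1))$. Average the last inequality and apply Jensen's inequality:

$$\frac{Cr^2N(r)}{\tau(m-1)}\ge\frac34\log\big(4(m-1)\big)-\log2\ge\frac12\log m.\qquad■$$

The frozen run may instead be analyzed by the transition matrix method. Let $\hat p(w'|w)$ be the average of $\mathbf P(W'=w'\mid X=X_t)$ over the visits to $w$, as in [19, (10)]. Form the stochastic matrix $\hat P$ with off-diagonal entries

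$$\hat P(w,w')=\hat p(w'|w)\min\{1,\eta(w')/\eta(w)\}.$$

Let $\tilde q$ be a stationary distribution of $\hat P$, and estimate $p$ by normalizing $\tilde q/\eta$. When the estimated ratios are consistent around cycles, as for a birth and death statistic, this is the estimate obtained from (1).

**Proposition 3** *Fix a problem in the class and a weight function $\eta$, and run $K_\eta$ for $N$ steps. As $N\to\infty$, each $\sqrt N\{\tilde q(w)/q_\eta(w)-1\}$ has a centered normal limit with variance at most $8\tau(\eta)/q_\eta(w)$.*

**Proof of Proposition 3**

Let $P$ be the transition matrix of the stationary pair $(W_0,W_1)$ under $K_\eta$. Applying (2) to functions of $W$ shows that its relaxation time is at most $\tau(\eta)$. By the ergodic theorem, $\hat P\to P$, so $\tilde q\to q_\eta$.

Put $\phi=\mathbf 1_{\{w\}}/q_\eta(w)-1$, and solve $(I-P)u=\phi$. Since $\tilde q\hat P=\tilde q$,

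$$\tilde q\phi=\tilde q(\hat P-P)u=\sum_v\frac{\tilde q(v)}{n(v)}\sum_{t:\,W_t=v}\{K_\eta u(X_t)-Pu(v)\}.$$

Each inner sum has stationary mean zero and is $O_{\mathbf P}(\sqrt N)$. Also $N\tilde q(v)/n(v)\to1$. Hence

$$\tilde q\phi=\frac1N\sum_t\phi(W_t)+\frac1N\sum_t\{K_\eta u(X_t)-u(W_t)\}+o_{\mathbf P}(N^{-1/2}).$$

The central limit theorem for finite chains gives the normal limit.

Take norms in $L^2(q_\eta)$. The first sum has asymptotic variance at most $2\tau(\eta)\|\phi\|^2$ per step. Up to a bounded term, the second is a martingale whose increments have stationary variance at most

$$\mathbf E\big(u(W_1)-u(W_0)\big)^2=2\langle u,\phi\rangle\le2\tau(\eta)\|\phi\|^2.$$

Add the two standard deviations and use $\|\phi\|^2\le1/q_\eta(w)$. ■

For the weights found in the proof of Theorem 2, these variances are at most $128m\tau$. Thus, for each fixed problem and as $N\to\infty$, the largest relative error of the ratio estimator is at most of order $\sqrt{m\tau\log m/N}$, the order in Theorem 2.
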